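\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Y}{\mathbb{Y}_0}
\newcommand{\U}{\mathcal{U}_{ad}}
\newcommand{\Da}{\Delta_\alpha}

\begin{document}

\title[Distributed control of the LANS-$\alpha$ model]{Optimality conditions for distributed control of the three-dimensional LANS-$\alpha$ model from one energy inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the first-order optimality conditions of Villamizar-Roa and Ortega-Torres for the three-dimensional Lagrangian averaged Navier-Stokes-$\alpha$ model, with a distributed control and a quadratic tracking cost that observes the final state. The domain is bounded and of class $C^2$, the initial velocity is a solenoidal $H^1_0$ field, and the controls range over a nonempty closed convex subset of $L^2$. The energy inequality that gives uniqueness of the state also gives the multiplier, by the Hahn-Banach theorem. The minimum principle then follows by expanding the cost. The linearized equation is never solved, and no multiplier rule or implicit function theorem is used. Existence of states and of optimal controls, and the weak and strong forms of the optimality system, are proved as well.
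\end{abstract}
\maketitle

\section{Introduction}

This note concerns the optimal control of the Lagrangian averaged Navier-Stokes-$\alpha$ (LANS-$\alpha$) equations, or viscous Camassa-Holm equations, which were proposed as a turbulence closure in \cite{chen}. Let $\Omega\subset\mathbb{R}^3$ be a bounded domain with $C^2$ boundary $\Gamma$. Let $\alpha,\nu,T>0$, and put $Q=\Omega\times(0,T)$ and $\Da=I-\alpha\Delta$. The averaged velocity $u$ and the pressure $p$ satisfy
\begin{equation}\label{lans}
\left\{
\begin{aligned}
&\Da u_t+\nu\Da Au+(u\cdot\nabla)\Da u-\alpha(\nabla u)^*\cdot\Delta u+\nabla p=v &&\text{in }Q,\\
&\nabla\cdot u=0 &&\text{in }Q,\\
&u=0,\quad Au=0 &&\text{on }\Gamma\times(0,T),\\
&u(0)=u_0 &&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
where $A$ is the Stokes operator, $(\nabla u)^*$ is the transpose of $\nabla u$, and $v$ is a body force. Global well-posedness in three dimensions is known, both in the periodic case \cite{fht} and on bounded domains \cite{ms,cps}. Each force thus determines a single flow, and the force can serve as a control.

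Villamizar-Roa and Ortega-Torres \cite{vo} posed the problem of minimizing
\begin{equation}\label{cost}
J(u,v)=\frac{\gamma_1}{2}\int_0^T\|A(u-u_d)\|^2dt+\frac{\gamma_2}{2}\|u(T)-u_T\|^2+\frac{\gamma_3}{2}\int_0^T\|v\|^2dt
\end{equation}
subject to \eqref{lans} and to pointwise bounds on $v$. Here $\|\cdot\|$ is the norm of $L^2(\Omega)$ and the weights $\gamma_i$ are positive. Their main result \cite[Theorem 4.5]{vo} states that every optimal pair has a multiplier $\lambda\in L^2(0,T;D(A))$ for which the adjoint equation and the minimum principle hold. We reprove it as Theorem \ref{main}. The data are those of \cite{vo}, namely $u_0\in V$, $u_d\in L^2(0,T;D(A))$ and $u_T\in H$, where $V$ and $H$ are the usual solenoidal spaces. The control set may be any nonempty closed convex subset of $L^2(Q)$.

The earlier proofs known to us begin by showing that the linearized equation is solvable for every right-hand side. In \cite{vo} this fact, which rests on a second Galerkin construction, is fed into the multiplier rule of \cite{it}. That rule is applied there with the control frozen, so the minimum principle needs a further argument. Mallea-Zepeda, Ortega-Torres and Villamizar-Roa \cite{mov} treat state and control together, for general closed convex control sets, by combining the same fact with the theorem of Zowe and Kurcyusz \cite{zk}. Giang \cite{giang} studies sparse controls with smoother data, and relies on the differentiability of the control-to-state map and the invertibility of the linearized operator.

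Our proof omits these steps. It needs only the existence of states and the inequality by which their uniqueness is proved. Let $L$ be the linearized operator. The inequality bounds a test field $h$ in terms of $Lh$, so the derivative of the cost is a bounded linear functional of $Lh$. That functional is the multiplier. The same inequality shows that changing the control by $O(s)$ changes the state by $O(s)$. Since both the equation and the cost are quadratic, every unwanted term in the increment of the cost is then $O(s^2)$.

The devices themselves are not new. Solving an equation by duality from an a priori estimate for its transpose is classical; see \cite{lions}. Formulas for the increment of a cost in terms of an adjoint state go back at least to Rozono\'er \cite{roz}; see \cite{cpsa} for a recent exact formula for semilinear evolution equations. The closest idea is that of Ito, Kunisch and Peichl \cite{ikp}, who compute shape derivatives of a cost from the Lipschitz continuity of the state, without differentiating it. Kinra and Cipriano \cite{kc} also avoid differentiating the state, for the Brinkman-Forchheimer equations, by constructing intermediate adjoint states and passing to a limit. Our contribution is the observation that, for \eqref{lans}, one inequality supplies both the adjoint state and the control of the remainder.

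Section 2 contains that inequality and its consequences for the state equation. Section 3 formulates the control problem and shows that it has a solution. Section 4 proves the optimality conditions and writes them in weak and in strong form. No result of \cite{vo} or \cite{mov} is used.

\section{Preliminaries}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add a subscript $Q$ for those of $L^2(Q)$. Let $H$ and $V$ be the closures, in $L^2$ and in $H^1$, of the smooth solenoidal fields with compact support in $\Omega$. Let $P$ be the orthogonal projection onto $H$, and let $A=-P\Delta$ on $D(A)=H^2(\Omega)\cap V$, normed by $\|Aw\|$. We use the Hilbert spaces
\[
X=L^2(0,T;D(A)),\qquad \W=\{u\in X:\ u_t\in L^2(0,T;H)\}.
\]
The pairing of $D(A)'$ with $D(A)$ is $\langle\cdot,\cdot\rangle$. Its time integral, the pairing of $X'=L^2(0,T;D(A)')$ with $X$, is $\langle\cdot,\cdot\rangle_Q$. The letter $C$ denotes constants that depend only on $\Omega$, $\alpha$ and $\nu$.

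Besides the Sobolev and Poincar\'e inequalities, we use three textbook facts \cite{cf,temam}.
\begin{itemize}
\item[(F1)] On $D(A)$ the norm $\|Aw\|$ is equivalent to the $H^2$ norm. The space $H$ has an orthonormal basis $(e_j)$ with $Ae_j=\mu_je_j$ and $0<\mu_j\uparrow\infty$. In particular, $\Lambda=I+\alpha A$ is an isomorphism of $D(A)$ onto $H$.
\item[(F2)] $\W$ embeds continuously in $C([0,T];V)$. For $u\in\W$, the functions $\|u\|^2$ and $\|\nabla u\|^2$ are absolutely continuous, with derivatives $2(u_t,u)$ and $2(u_t,Au)$.
\item[(F3)] $\W$ embeds compactly in $L^2(0,T;V)$.
\end{itemize}
Let $P_m$ be the orthogonal projection onto the span of $e_1,\dots,e_m$. Then (F3) holds because $P_m:\W\to L^2(0,T;V)$ is compact and $\|\nabla(w-P_mw)\|\le\mu_{m+1}^{-1/2}\|Aw\|$. For $u\in\W$ we set
\[
\|u\|_E=\max_{0\le t\le T}\|\nabla u(t)\|+\|u\|_X .
\]

For $\phi\in L^2(\Omega)$, we regard $\phi$ and $\Delta\phi$ as the functionals $w\mapsto(\phi,w)$ and $w\mapsto(\phi,\Delta w)$ on $D(A)$. If $\phi\in H$, this gives $\langle\Da\phi,w\rangle=(\phi,\Lambda w)$. The linear part of \eqref{lans} is therefore the bounded operator $M:\W\to X'$ given by
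\[
Mu=\Da u_t+\nu\Da Au,\qquad \langle Mu,w\rangle=(u_t+\nu Au,\Lambda w).
\]
Up to a gradient, the nonlinear part is $B(u,u)$, where $B(u,y)=(u\cdot\nabla)\Da y+(\nabla u)^*\cdot\Da y$. After an integration by parts, this means that for $u,y,w\in D(A)$
\begin{equation}\label{B}
\langle B(u,y),w\rangle=(\Da y,[w,u]),\qquad [w,u]=(w\cdot\nabla)u-(u\cdot\nabla)w .
\end{equation}
The bracket is antisymmetric, and
\begin{equation}\label{bracket}
\|[w,u]\|\le\|w\|_{L^\infty}\|\nabla u\|+\|u\|_{L^6}\|\nabla w\|_{L^3}\le C\|Aw\|\,\|\nabla u\| .
\end{equation}
Hence
\begin{gather}
\langle B(u,y),u\rangle=0,\label{cancel}\\
|\langle B(u,y),w\rangle|\le C\|Ay\|\min\{\|\nabla u\|\,\|Aw\|,\ \|Au\|\,\|\nabla w\|\}.\label{Bbound}
\end{gather}
In particular,
\begin{equation}\label{BE}
\|B(u,y)\|_{X'}\le C\|u\|_E\|y\|_E\qquad(u,y\in\W).
\end{equation}

\begin{definition}
Let $u_0\in V$ and $v\in L^2(Q)$. A weak solution of \eqref{lans} is a field $u\in\W$ such that
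\begin{equation}\label{state}
Mu+B(u,u)=v\ \text{ in }X',\qquad u(0)=u_0 .
\end{equation}
\end{definition}

This is the notion of solution used in \cite{vo,mov}. The boundary condition on $Au$ is discussed in Remark \ref{bc}.

\begin{lemma}[Energy inequality]\label{energy}
Let $a,h\in\W$ and $g\in X'$ satisfy $\langle Mh+B(a,h),h\rangle=\langle g,h\rangle$ for a.e.\ $t$. Then
\[
\|h\|_E\le K(a)\big(\|\nabla h(0)\|+\|g\|_{X'}\big),\qquad K(a)=C\exp(C\|a\|_X^2).
\]
\end{lemma}

\begin{proof}
Put $\rho=\|h\|^2+\alpha\|\nabla h\|^2$. By (F2), $\langle Mh,h\rangle\ge\frac12\rho'+\nu\alpha\|Ah\|^2$. By \eqref{Bbound},
\[
\tfrac12\rho'+\nu\alpha\|Ah\|^2\le\big(\|g\|_{D(A)'}+C\|Aa\|\,\|\nabla h\|\big)\|Ah\| .
\]
Young's inequality turns this into
\[
\rho'+\nu\alpha\|Ah\|^2\le C\|g\|_{D(A)'}^2+C\|Aa\|^2\rho .
\]
Gronwall's lemma bounds $\max\rho$, and integration in time then bounds $\|h\|_X$.
\end{proof}

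\begin{theorem}[The state equation]\label{wp}
Fix $u_0\in V$. For each $v\in L^2(Q)$, problem \eqref{state} has exactly one solution $S(v)$. For all $v,\hat v\in L^2(Q)$,
\begin{equation}\label{lip}
\|S(v)-S(\hat v)\|_E\le K(S(\hat v))\,\|v-\hat v\|_{X'} .
\end{equation}
If $v^m\rightharpoonup v$ in $L^2(Q)$, then $S(v^m)\rightharpoonup S(v)$ in $\W$.
\end{theorem}

\begin{proof}
Let $u,\hat u$ be solutions with forces $v,\hat v$. Their difference $z=u-\hat u$ satisfies $z(0)=0$ and
\[
Mz+B(\hat u,z)+B(z,u)=v-\hat v .
\]
Since $\langle B(z,u),z\rangle=0$, Lemma \ref{energy} gives \eqref{lip}, and with it uniqueness.

Existence and weak continuity follow from a single passage to the limit. Let $v^m\rightharpoonup v$ in $L^2(Q)$, and let either $\Pi_m=P_m$ for all $m$ or $\Pi_m=I$ for all $m$. Suppose that $u^m=\Pi_mu^m\in\W$, that $u^m(0)=\Pi_mu_0$, and that for a.e.\ $t$
\begin{equation}\label{gal}
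\langle Mu^m+B(u^m,u^m),w\rangle=(v^m,w)\qquad\forall w\in\Pi_mD(A).
\end{equation}
Taking $w=u^m$, and using \eqref{cancel} and Lemma \ref{energy} with $a=0$, we bound $\|u^m\|_E$ independently of $m$. Taking $w=\Lambda^{-1}u^m_t$ and using \eqref{Bbound}, we get
\[
\|u^m_t\|\le C\big(\|Au^m\|+\|\nabla u^m\|\,\|Au^m\|+\|v^m\|\big).
\]
So $(u^m)$ is bounded in $\W$. A subsequence converges to some $u$, weakly in $\W$ and strongly in $L^2(0,T;V)$, and $u(0)=u_0$ by (F2). Let $w=\varphi(t)e_j$ with $\varphi$ continuous on $[0,T]$. In
\[
\langle B(u^m,u^m),w\rangle_Q=(\Da u^m,[w,u^m])_Q
\]
the first factor converges weakly in $L^2(Q)$, and the second converges strongly by \eqref{bracket}. The other terms of \eqref{gal} are linear. Since such $w$ span a dense subspace of $X$, the limit $u$ solves \eqref{state}.

For $\Pi_m=P_m$ and $v^m=v$, \eqref{gal} is a system of ordinary differential equations with a quadratic nonlinearity and an $L^2$ forcing. It has a local solution, which extends to $[0,T]$ because the bound on $\|u^m\|_E$ holds uniformly on subintervals. This proves existence. For $\Pi_m=I$ and $u^m=S(v^m)$, the argument shows that $S(v)$ is the only weak cluster point of the bounded sequence $S(v^m)$. This proves weak continuity.
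\end{proof}

\begin{remark}\label{bc}
In \cite{vo}, states and test fields are also required to satisfy $Au=0$ on $\Gamma\times(0,T)$. For a general $u\in\W$ the field $Au(t)$ has no trace, so we work in $\W$, as \cite{mov} does. Nothing is lost, because our test space is then the larger one and every weak solution satisfies the condition.

To see the latter, take $\Pi_m=P_m$, $v^m=v$ and $w=Au^m$ in \eqref{gal}, and put $\sigma=\|\nabla u^m\|^2+\alpha\|Au^m\|^2$. By \eqref{Bbound}, the nonlinear term is at most $C\|Au^m\|^2\|\nabla Au^m\|$. Young's inequality and multiplication by $t$ give
\[
(t\sigma)'+\nu\alpha t\|\nabla Au^m\|^2\le C\|Au^m\|^2\,t\sigma+\sigma+CT\|v\|^2 .
\]
As $\int_0^T\sigma\,dt$ is bounded, Gronwall's lemma bounds $\sqrt t\,Au^m$ in $L^2(0,T;V)$. Hence $Au(t)\in V\subset H^1_0(\Omega)$ for a.e.\ $t$. This remark serves only to match the two formulations and is not used below.
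\end{remark}

\section{The control problem: existence of an optimal solution}

From now on we make the following assumptions.
\begin{itemize}
\item[(H1)] $\gamma_1,\gamma_2,\gamma_3>0$.
\item[(H2)] $u_0\in V$, $u_d\in X$ and $u_T\in H$.
\item[(H3)] $\U$ is a nonempty closed convex subset of $L^2(Q)$.
\end{itemize}
The control set of \cite{vo} is the special case
\begin{equation}\label{box}
\U=\{v\in L^2(Q):\ v_{a,i}\le v_i\le v_{b,i}\ \text{ a.e. in }Q,\ i=1,2,3\},
\end{equation}
where $v_a,v_b\in L^2(Q)$ and $v_{a,i}\le v_{b,i}$. With $J$ as in \eqref{cost}, the problem is
\begin{equation}\label{P}
\text{minimize }J(u,v)\ \text{ over }\ \mathcal S_{ad}=\{(S(v),v):\ v\in\U\}.
\end{equation}

\subsection{Existence of a minimizer}

\begin{theorem}\label{exist}
Under (H1)--(H3), problem \eqref{P} has a solution.
\end{theorem}

\begin{proof}
Let $(S(v^m),v^m)$ be a minimizing sequence. Since $\gamma_3>0$, the controls are bounded in $L^2(Q)$. Along a subsequence $v^m\rightharpoonup\hat v$, and $\hat v\in\U$ by (H3). By Theorem \ref{wp}, $S(v^m)\rightharpoonup S(\hat v)$ in $\W$. The functional $J$ is convex and continuous on $\W\times L^2(Q)$, hence weakly lower semicontinuous. So $(S(\hat v),\hat v)$ is a minimizer.
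\end{proof}

\section{First-order optimality conditions}

For $u\in\W$, $v\in L^2(Q)$ and $\lambda\in X$, define
\[
F(u,v)=Mu+B(u,u)-v,\qquad \mathcal L(u,v,\lambda)=J(u,v)-\langle F(u,v),\lambda\rangle_Q ,
\]
and let $\Y=\{h\in\W:\ h(0)=0\}$. Fix $(\hat u,\hat v)\in\mathcal S_{ad}$ and put
\begin{align*}
Lh&=Mh+B(\hat u,h)+B(h,\hat u),\\
\ell(h)&=\gamma_1(A(\hat u-u_d),Ah)_Q+\gamma_2(\hat u(T)-u_T,h(T)),\\
q(h,k)&=\tfrac{\gamma_1}{2}\|h\|_X^2+\tfrac{\gamma_2}{2}\|h(T)\|^2+\tfrac{\gamma_3}{2}\|k\|_Q^2 .
\end{align*}
Multiplying out, we find for $h\in\W$ and $k\in L^2(Q)$ that
\begin{align}
F(\hat u+h,\hat v+k)&=Lh-k+B(h,h),\label{expF}\\
J(\hat u+h,\hat v+k)&=J(\hat u,\hat v)+\ell(h)+\gamma_3(\hat v,k)_Q+q(h,k).\label{expJ}
\end{align}
Thus $L$ and $\ell$ are the derivatives denoted by $F_u(\hat u,\hat v)$ and $J_u(\hat u,\hat v)$ in \cite{vo}.

\begin{theorem}[Necessary conditions]\label{main}
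Assume (H1)--(H3), and let $(\hat u,\hat v)$ solve \eqref{P}. Then there is $\lambda\in L^2(0,T;D(A))$ such that
\begin{equation}\label{adj}
\mathcal L_u(\hat u,\hat v,\lambda)h=\ell(h)-\langle Lh,\lambda\rangle_Q=0\qquad\forall h\in\Y .
\end{equation}
For every such $\lambda$ and every $v\in\U$,
\begin{gather}
(\gamma_3\hat v+\lambda,v-\hat v)_Q\ge0,\label{vi}\\
\mathcal L(\hat u,\hat v,\lambda)\le\mathcal L(\hat u,v,\lambda).\label{minp}
\end{gather}
\end{theorem}

\begin{proof}
\emph{Step one: the multiplier.} Let $h\in\Y$. Since $\langle B(h,\hat u),h\rangle=0$, Lemma \ref{energy} applies with $a=\hat u$ and $g=Lh$. So, with a constant $c$ independent of $h$,
\[
|\ell(h)|\le c\|h\|_E\le cK(\hat u)\|Lh\|_{X'} .
\]
Therefore $Lh\mapsto\ell(h)$ is a well-defined bounded linear functional on the subspace $L(\Y)$ of $X'$. By the Hahn-Banach theorem it extends to an element $\lambda$ of $X''=X$. This is \eqref{adj}.

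\emph{Step two: the minimum principle.} Let $v\in\U$ and $0<s\le1$, and put
\[
k=s(v-\hat v),\qquad z=S(\hat v+k)-\hat u\in\Y .
\]
By \eqref{expF} we have $Lz=k-B(z,z)$, so \eqref{adj} gives $\ell(z)=(\lambda,k)_Q-\langle B(z,z),\lambda\rangle_Q$. Since $\hat v+k\in\U$, optimality and \eqref{expJ} yield
\begin{align*}
0&\le J(\hat u+z,\hat v+k)-J(\hat u,\hat v)\\
&=s(\gamma_3\hat v+\lambda,v-\hat v)_Q+q(z,k)-\langle B(z,z),\lambda\rangle_Q .
\end{align*}
By \eqref{lip}, $\|z\|_E=O(s)$. By \eqref{BE} and the definition of $q$, the last two terms are then $O(s^2)$. Dividing by $s$ and letting $s\to0$ proves \eqref{vi}. Finally, \eqref{expF} and \eqref{expJ} with $h=0$ give
\[
\mathcal L(\hat u,v,\lambda)-\mathcal L(\hat u,\hat v,\lambda)=(\gamma_3\hat v+\lambda,v-\hat v)_Q+\tfrac{\gamma_3}{2}\|v-\hat v\|_Q^2\ge0 .\qedhere
\]
\end{proof}

\begin{remark}
Optimality was used only for small $s$. The theorem therefore also holds when $\hat v$ is a local minimizer of $v\mapsto J(S(v),v)$ on $\U$ in the $L^2(Q)$ norm.
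\end{remark}

\subsection{The optimality system in weak form}

Written out, \eqref{adj} says that for all $h\in\Y$
\begin{multline}\label{weak}
\int_0^T\langle\Da h_t+\nu\Da Ah+B(\hat u,h)+B(h,\hat u),\lambda\rangle\,dt\\
=\gamma_1\int_0^T(A(\hat u-u_d),Ah)\,dt+\gamma_2(\hat u(T)-u_T,h(T)).
\end{multline}
Inequality \eqref{vi} is the usual characterization of the nearest point of a closed convex set in $L^2(Q)$. So it is equivalent to
\begin{equation}\label{proj}
\hat v=\operatorname{Proj}_{\U}(-\lambda/\gamma_3).
\end{equation}
For the set \eqref{box}, the nearest point is obtained by truncation:
\[
\hat v_i=\min\big\{v_{b,i},\ \max\{v_{a,i},-\lambda_i/\gamma_3\}\big\}\quad\text{a.e. in }Q,\quad i=1,2,3 .
\]
The weak optimality system consists of \eqref{state} for $(\hat u,\hat v)$, together with \eqref{weak} and \eqref{proj}.

\subsection{The optimality system in strong form}

\begin{corollary}\label{strongcor}
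Under the hypotheses of Theorem \ref{main}, every $\lambda\in X$ satisfying \eqref{adj} belongs to $\W$ and solves
\begin{equation}\label{strong}
\left\{
\begin{aligned}
&\Da\lambda_t-\nu\Da A\lambda-\Da[\lambda,\hat u]+B(\lambda,\hat u)=\gamma_1\Delta A(\hat u-u_d)&&\text{in }X',\\
&\Da\lambda(T)=\gamma_2(\hat u(T)-u_T)&&\text{in }D(A)'.
\end{aligned}\right.
\end{equation}
\end{corollary}

\begin{proof}
Put
\[
G=\nu\Da A\lambda+\Da[\lambda,\hat u]-B(\lambda,\hat u)+\gamma_1\Delta A(\hat u-u_d).
\]
We first check that $G\in X'$. The fields $A\lambda$ and $A(\hat u-u_d)$ lie in $L^2(Q)$, and so does $[\lambda,\hat u]$, by \eqref{bracket}. It remains to consider $B(\lambda,\hat u)$. Let $w\in D(A)$ and fix $t$. Each product in $[w,\lambda]$ has one factor in $H^2\cap H^1_0\subset L^\infty\cap W^{1,4}$ and one in $H^1\subset L^4$. Hence $[w,\lambda]\in H^1_0$, with norm at most $C\|Aw\|\,\|A\lambda\|$. Integrating by parts,
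\[
|\langle B(\lambda,\hat u),w\rangle|=\big|(\hat u,[w,\lambda])+\alpha(\nabla\hat u,\nabla[w,\lambda])\big|\le C\|\nabla\hat u\|\,\|A\lambda\|\,\|Aw\| .
\]
As $\hat u\in C([0,T];V)$, this shows that $G\in X'$. Since $\Lambda$ is an isomorphism, $G=\Da\phi$ for some $\phi\in L^2(0,T;H)$.

By \eqref{B},
\[
\langle B(\hat u,h),\lambda\rangle=\langle\Da[\lambda,\hat u],h\rangle,\qquad
\langle B(h,\hat u),\lambda\rangle=-\langle B(\lambda,\hat u),h\rangle .
\]
Also $(Ah,\Lambda\lambda)=(A\lambda,\Lambda h)$. So \eqref{weak} reads
\[
(h_t,\Lambda\lambda)_Q+(\phi,\Lambda h)_Q=\gamma_2(\hat u(T)-u_T,h(T))\qquad\forall h\in\Y .
\]
Take $h=\varphi(t)e_j$ with $\varphi$ smooth and $\varphi(0)=0$. Compactly supported $\varphi$ give $\lambda_t=\phi$. Thus $\lambda\in\W$ and $\Da\lambda_t=G$, which is the first equation. Choosing $\varphi(T)=1$ and integrating by parts in time then gives $(\lambda(T),\Lambda e_j)=\gamma_2(\hat u(T)-u_T,e_j)$ for every $j$, which is the second.
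\end{proof}

The conditions $\nabla\cdot\lambda=0$ and $\lambda|_\Gamma=0$ are contained in $\lambda\in X$. The strong optimality system consists of \eqref{state}, \eqref{strong} and \eqref{proj}.

\begin{remark}
When expanded, the terms $-\Da[\lambda,\hat u]+B(\lambda,\hat u)$ in \eqref{strong} become
\[
\hat u\cdot\nabla\lambda+\alpha\Delta(\lambda\cdot\nabla\hat u-\hat u\cdot\nabla\lambda)+(\nabla\lambda)^*\cdot\Da\hat u-\alpha\,\lambda\cdot\nabla\Delta\hat u .
\]
This agrees with the last display of \cite{vo} except for the sign of $\alpha\Delta(\hat u\cdot\nabla\lambda)$. The sign printed there appears to be a misprint, since the formulas leading up to it give the sign above.
\end{remark}

\begin{thebibliography}{99}

\bibitem{chen} S. Chen, C. Foias, D. D. Holm, E. Olson, E. S. Titi and S. Wynne, \emph{Camassa-Holm equations as a closure model for turbulent channel and pipe flow}, Phys. Rev. Lett. 81 (1998), 5338--5341.

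\bibitem{cpsa} R. Chertovskih, N. Pogodaev, M. Staritsyn and A. P. Aguiar, \emph{Exact cost-increment formula for optimal control of semilinear evolution equations}, arXiv:2603.16383 (2026).

\bibitem{cf} P. Constantin and C. Foias, \emph{Navier-Stokes Equations}, University of Chicago Press, 1988.

\bibitem{cps} D. Coutand, J. Peirce and S. Shkoller, \emph{Global well-posedness of weak solutions for the Lagrangian averaged Navier-Stokes equations on bounded domains}, Commun. Pure Appl. Anal. 1 (2002), 35--50.

\bibitem{fht} C. Foias, D. D. Holm and E. S. Titi, \emph{The three dimensional viscous Camassa-Holm equations, and their relation to the Navier-Stokes equations and turbulence theory}, J. Dynam. Differential Equations 14 (2002), 1--35.

\bibitem{giang} Nguyen Hai Ha Giang, \emph{Optimal control of the three-dimensional viscous Camassa-Holm equations with sparse controls}, arXiv:2604.02724 (2026).

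\bibitem{it} A. D. Ioffe and V. M. Tihomirov, \emph{Theory of Extremal Problems}, North-Holland, 1979.

\bibitem{ikp} K. Ito, K. Kunisch and G. H. Peichl, \emph{Variational approach to shape derivatives}, ESAIM Control Optim. Calc. Var. 14 (2008), 517--539.

\bibitem{kc} K. Kinra and F. Cipriano, \emph{Optimal control problem associated with three-dimensional critical convective Brinkman-Forchheimer equations}, arXiv:2601.15242 (2026).

\bibitem{lions} J.-L. Lions, \emph{\'Equations diff\'erentielles op\'erationnelles et probl\`emes aux limites}, Springer, 1961.

\bibitem{mov} E. Mallea-Zepeda, E. Ortega-Torres and \'E. J. Villamizar-Roa, \emph{An optimal control problem for the Navier-Stokes-$\alpha$ system}, arXiv:1905.01415 (2019).

\bibitem{ms} J. E. Marsden and S. Shkoller, \emph{Global well-posedness for the Lagrangian averaged Navier-Stokes (LANS-$\alpha$) equations on bounded domains}, Philos. Trans. Roy. Soc. London Ser. A 359 (2001), 1449--1468.

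\bibitem{roz} L. I. Rozono\'er, \emph{L. S. Pontryagin's maximum principle in the theory of optimum systems, I}, Automat. Remote Control 20 (1959), 1288--1302.

\bibitem{temam} R. Temam, \emph{Navier-Stokes Equations: Theory and Numerical Analysis}, 3rd ed., North-Holland, 1984.

\bibitem{vo} E. J. Villamizar-Roa and E. Ortega-Torres, \emph{A distributed control problem for a three-dimensional Lagrangian averaged Navier-Stokes-$\alpha$ model}, arXiv:1310.5730 (2013).

\bibitem{zk} J. Zowe and S. Kurcyusz, \emph{Regularity and stability for the mathematical programming problem in Banach spaces}, Appl. Math. Optim. 5 (1979), 49--62.

\end{thebibliography}

\end{document}
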